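\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\large\textbf{Loss of Lock in the Minimum Noise Energy Filter}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A one-dimensional diffusion is tracked from noisy measurements, and lock is lost when the error leaves a given interval. Fischler and Schuss asserted that for small noise the minimum noise energy filter has the longest mean time to lose lock. We show that this is false in general, even in phase tracking, and give a short proof of a corrected statement. For Lipschitz coefficients, a known initial state, and a fixed time horizon, the filter maximizes the truncated mean time up to an exponentially small error. In that setting, on the logarithmic scale, its error is no more likely to reach $2a$ than the error of any other filter is to reach $a$. The factor $2$ cannot be lowered, and no factor suffices in general for the untruncated mean time.
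\end{abstract}

\section{Introduction}
A filter can be judged by its mean square error \cite{Jaz}, by the energy of the noise it needs to explain the data \cite{Mor}, or by the time its error stays in a prescribed region. The second criterion gives the minimum noise energy (MNE) filter of Bellman and Mortensen. Its relation to the a posteriori law for small noise is studied in \cite{Hijab}, \cite{JB}, \cite{RBA}. The third criterion, the mean time to lose lock (MTLL), is the natural one in synchronization.

The MTLL of the phase locked loop (PLL) was calculated in \cite{Vit}, \cite{BS}, that of the noncausal MNE estimator was studied in \cite{EBS}, and a related tracking problem was treated in \cite{ZZ}. Fischler and Schuss \cite{FS} asserted that for small noise the MNE filter has the largest MTLL among causal filters. Their argument, the only one we know, is formal. It passes through a particle approximation, a path integral, Zakai's equation with absorption, matched asymptotics, and Laplace's method.

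The assertion cannot be proved at full strength, because the MNE filter can be beaten by an exponentially large factor (Section~\ref{counter}). For Lipschitz coefficients and a known initial state we prove the following instead. The assertion holds if the noise tends to zero with the time horizon fixed. On such a horizon, the exponent of the probability of losing lock is also optimal up to a doubling of the lock interval (Theorem~\ref{main}). With no horizon, the assertion holds on the logarithmic scale for observable linear models with constant coefficients and a symmetric interval (Theorem~\ref{lin}).

The proof of Theorem~\ref{main} never uses the a posteriori density. It rests on one remark. If the MNE filter errs by $2a$, then the true signal and the minimizing path are $2a$ apart, and the second explains the data at least as cheaply as the first. Every filter must miss one of the two by $a$.

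The ingredients have precedents. Two-point lower bounds are standard in estimation \cite{Ziv}, as are their large deviations analogues \cite{PS}. Shifts of the signal path were used for filtering bounds in \cite{BZ}. The factor $2$ arises in the same way for interpolatory algorithms in optimal recovery \cite{TWW}.

\section{Formulation}
The signal $x(t)\in\R$ and the measurements $y(t)\in\R^d$ satisfy
\begin{equation}\label{model}
dx=m(x,t)\,dt+\eps\,dw,\qquad dy=h(x,t)\,dt+\eps\,d\nu,
\end{equation}
with $x(0)=x_0$ and $y(0)=0$. Here $w,\nu$ are independent standard Brownian motions. The constants $\sigma,\rho$ of \cite{FS} have been scaled into $x$ and $y$. We assume that $m$ and $h$ are Lipschitz in $(x,t)$. Only continuity is mentioned in \cite{FS}; the stronger condition ensures that the model and the MNE filter are well defined.

A filter $\hat x(t)$ is a progressively measurable functional of $y_0^t=\{y(s):s\le t\}$, possibly depending on $\eps$. We allow jumps, since the MNE filter may have them. For a bounded open interval $L\ni0$ and the error $e=x-\hat x$, put
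\begin{align*}
\tau(\hat x,L)&=\inf\{t:e(t)\notin L\},\\
q_T(\hat x,L)&=\Pr\{e(t)\notin L\text{ for some }t\le T\},\\
M_T(\hat x,L)&=\int_0^T\Pr\{\tau>t\mid y_0^t\}\,dt .
\end{align*}
The conditional MTLL of \cite[eq.~(27)]{FS} is $M_\infty$, and its mean is $E\tau$. We write $L_a=(-a,a)$.

For paths $f,\eta$ in the Sobolev space $H^1[0,t]$, the noise energy is
\[
I_t(f,\eta)=\frac12\int_0^t\left(|\dot f-m(f,s)|^2+|\dot\eta-h(f,s)|^2\right)ds .
\]
Actual measurements are not in $H^1$, so we drop the term $\frac12\int|\dot\eta|^2$, which does not involve $f$, and define
\[
J_t(f,y)=\frac12\int_0^t\left(|\dot f-m(f,s)|^2+|H|^2\right)ds-\int_0^tH\cdot dy,\qquad H(s)=h(f(s),s).
\]
The last integral means $H(t)\cdot y(t)-\int_0^t\dot H\cdot y\,ds$, which makes sense for every continuous $y$ with $y(0)=0$. An \emph{MNE filter} is a filter $\tilde x$ such that $\tilde x(t)=\gamma(t)$ for some minimizer $\gamma$ of $J_t(\cdot,y)$ among paths starting at $x_0$. Our results hold however ties are broken.

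\section{Two signals with the same measurements}\label{two}
A \emph{triple} consists of $f,g,\eta\in H^1[0,t]$ with $f(0)=g(0)=x_0$ and $\eta(0)=0$. Its \emph{energy} is $\max\{I_t(f,\eta),I_t(g,\eta)\}$, and its \emph{gap} is $|f(t)-g(t)|$. Let $V_T(\ell)$ be the infimum of the energies of triples with $t\le T$ and gap at least $\ell$. If $\Lambda$ is a Lipschitz constant of $m$, Gronwall's inequality bounds the gap of a triple of energy $S$ by $2e^{\Lambda T}\sqrt{2TS}$. Hence $V_T(\ell)>0$ for $\ell>0$.

Fix a triple of energy less than $S$. Let $P$ be the law of $(x,y)$ on $[0,t]$, and let $Q_f,Q_g$ be the laws of
\[
Z_f=(f+\eps w,\ \eta+\eps\nu),\qquad Z_g=(g+\eps w,\ \eta+\eps\nu).
\]
Put $\psi=\big(\dot f-m(f+\eps w,s),\ \dot\eta-h(f+\eps w,s)\big)$. This differs from its value at $\eps=0$ by at most $C\eps|w(s)|$. Thus Novikov's condition holds on short subintervals, and Girsanov's theorem gives
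\[
-\eps^2\log\frac{dP}{dQ_f}(Z_f)=\frac12\int_0^t|\psi|^2ds+\eps\int_0^t\psi\cdot d(w,\nu)\longrightarrow I_t(f,\eta)
\]
in probability as $\eps\to0$. So for small $\eps$ we have $P(A)\ge e^{-S/\eps^2}\left(Q_f(A)-\frac18\right)$ for all events $A$ simultaneously, and likewise for $g$. Therefore
\begin{equation}\label{twopoint}
Q_f(A)+Q_g(A)\ge\tfrac12\quad\Longrightarrow\quad P(A)\ge\tfrac18e^{-S/\eps^2}.
\end{equation}

Now suppose that the gap is at least $2a$, and take $A=\{|x(t)-\hat x(t)|\ge a\}$. Any filter returns the same estimate for $Z_f$ and $Z_g$, while their signals at time $t$ are at least $2a$ apart. Hence at least one of $Z_f,Z_g$ lies in $A$, so $Q_f(A)+Q_g(A)\ge1$. By (\ref{twopoint}),
\begin{equation}\label{lower}
\liminf_{\eps\to0}\eps^2\log\inf_{\hat x}q_T(\hat x,L_a)\ge-V_T(2a).
\end{equation}

\section{The MNE filter for small noise}\label{mne}
We first check that \emph{minimizers exist, and that if the initial point, the time $t\le T$, and the path $y$ converge (the last uniformly), then any corresponding minimizers have a subsequence converging uniformly to a minimizer of the limiting problem.}

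Parametrize paths on $[0,T]$ by $u=\dot f-m(f,\cdot)\in L^2[0,T]$. Minimizing $J_t$ amounts to minimizing $\frac12\|u\|^2+G(u)$, which forces $u=0$ after time $t$, where
\[
G(u)=\frac12\int_0^t|H|^2ds-H(t)\cdot y(t)+\int_0^t\dot H\cdot y\,ds .
\]
For bounded data, Gronwall's inequality gives $\|H\|_{H^1}\le C(1+\|u\|)$, so $G(u)\ge-C'(1+\|u\|)$. Comparison with $u=0$ then bounds minimizers and minimizing sequences in $L^2$. If $u_n\to u$ weakly and the data converge, then $f_n\to f$ and $H_n\to H$ uniformly, and $\dot H_n\to\dot H$ weakly, so the values of $G$ converge. Both claims now follow from weak compactness and weak lower semicontinuity of the norm. In particular, the largest endpoint of a minimizer is upper semicontinuous in $(t,y)$, so an MNE filter exists.

The solution of (\ref{model}) is a continuous function of $(\eps w,\eps\nu)$. Schilder's theorem and the contraction principle \cite[Theorems 5.2.3 and 4.2.1]{DZ} therefore give
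\begin{equation}\label{ldp}
\limsup_{\eps\to0}\eps^2\log\Pr\{(x,y)\in F\}\le-\inf_FI_T
\end{equation}
for every uniformly closed set $F$ of continuous paths on $[0,T]$ starting at $(x_0,0)$. Here $I_T=\infty$ outside $H^1$.

Let $F$ consist of the pairs $(f,\eta)$ such that $|f(t)-\gamma(t)|\ge\ell$ for some $t\le T$ and some minimizer $\gamma$ of $J_t(\cdot,\eta)$ starting at $x_0$. By the convergence of minimizers, $F$ is closed. If such a pair has finite energy, then minimality gives
\[
I_t(\gamma,\eta)\le I_t(f,\eta)\le I_T(f,\eta).
\]
Thus $(f,\gamma,\eta)$ is a triple with gap at least $\ell$ and energy at most $I_T(f,\eta)$. It follows that $\inf_FI_T\ge V_T(\ell)$, and so
\begin{equation}\label{upper}
\limsup_{\eps\to0}\eps^2\log q_T(\tilde x,L_\ell)\le-V_T(\ell).
\end{equation}

Finally, given $L$, choose $L_\ell\subset L$ and $0<2c<V_T(\ell)$. For small $\eps$,
\[
E[T-M_T(\tilde x,L)]\le Tq_T(\tilde x,L_\ell)\le e^{-2c/\eps^2}.
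\]
Markov's inequality now gives part (i) of the following theorem. Part (ii) is (\ref{lower}) together with (\ref{upper}) for $\ell=2a$.

\begin{theorem}\label{main}
Let $m,h$ be Lipschitz, let $x_0$ be known, and fix $0<T<\infty$. Every MNE filter $\tilde x$ has the following properties.

(i) For every bounded open interval $L\ni0$ there is $c>0$ such that, for small $\eps$, with probability at least $1-e^{-c/\eps^2}$,
\[
M_T(\tilde x,L)\ge T-e^{-c/\eps^2}.
\]
Since $M_T\le T$ for all filters, $\tilde x$ asymptotically maximizes $M_T$.

(ii) For every $a>0$,
\[
\limsup_{\eps\to0}\eps^2\log q_T(\tilde x,L_{2a})\le-V_T(2a)\le\liminf_{\eps\to0}\eps^2\log\inf_{\hat x}q_T(\hat x,L_a).
\]
\end{theorem}

\subsection{The untruncated MTLL in linear models}
Let ${\cal G}_t$ be generated by $x$ and $y$ up to time $t$. In any model, if
\[
\Pr\{e((j+1)T)\notin L\mid{\cal G}_{jT}\}\ge p\quad\text{for all }j\ge0,
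\]
then $\Pr\{\tau>jT\}\le(1-p)^j$, and so
\begin{equation}\label{block}
E\tau\le T/p.
\end{equation}

Let $m=\mu x$ and $h=\lambda x$, with real constants $\mu$ and $\lambda\ne0$. Then $\tilde x$ is the Kalman--Bucy filter. This is classical for smooth $y$ \cite{Jaz}, \cite{Mor}. It extends to continuous $y$ because the minimizer is unique and both filters depend continuously on $y$. The process $\zeta=(x-\tilde x)/\eps$ is centered Gaussian with variance $R(t)$, where
\[
d\zeta=(\mu-\lambda^2R)\zeta\,dt+dw-\lambda R\,d\nu,\qquad \dot R=1+2\mu R-\lambda^2R^2,\quad R(0)=0.
\]
The function $R$ increases to a finite limit $R_\infty$.

Given ${\cal G}_{jT}$ and $y_0^{(j+1)T}$, the variable $x((j+1)T)$ is Gaussian with variance $\eps^2R(T)$. An interval of length $2a$ has the most mass when centered at the mean. So (\ref{block}) holds for every filter with $L=L_a$ and $p=\Pr\{|\zeta(T)|\ge a/\eps\}$. Letting $\eps\to0$ and then $T\to\infty$ gives
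\[
\limsup_{\eps\to0}\eps^2\log\sup_{\hat x}E\tau(\hat x,L_a)\le a^2/(2R_\infty).
\]

Conversely, the equation for $\zeta$ has bounded coefficients and $\zeta$ has bounded variance, so $E\sup_{[j,j+1]}|\zeta|\le C$ for all $j$. The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} says that the supremum of a centered continuous Gaussian process on a compact interval, with variances at most $R_\infty$, exceeds its mean by $r>0$ with probability at most $e^{-r^2/(2R_\infty)}$. For small $\eps$ this yields
\[
\Pr\{\tau(\tilde x,L_a)<n\}\le np',\qquad p'=2e^{-(a/\eps-C)^2/(2R_\infty)}.
\]
Taking $n=\lfloor1/(2p')\rfloor$ gives $E\tau(\tilde x,L_a)\ge n/2$, which matches the upper bound.

\begin{theorem}\label{lin}
For $m=\mu x$ and $h=\lambda x$ with $\lambda\neq0$, and for every $a>0$,
\[
\lim_{\eps\to0}\eps^2\log E\tau(\tilde x,L_a)=\lim_{\eps\to0}\eps^2\log\sup_{\hat x}E\tau(\hat x,L_a)=\frac{a^2}{2R_\infty}.
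\]
\end{theorem}

\section{Filters with a longer MTLL}\label{counter}
In this section $x_0=0$, and every filter that we exhibit as a competitor is continuous, as required in \cite{FS}. We use the classical exit law \cite[Section 5.7]{DZ}. Let $z_-<0<z_+$, let $U'$ be Lipschitz, and suppose that $U(0)=0$ and $zU'(z)>0$ for $0\ne z\in(z_-,z_+)$. If $dz=-U'(z)\,dt+\eps\sqrt D\,dB$, with $B$ a standard Brownian motion and $z(0)=0$, then the exit time $\theta$ from $(z_-,z_+)$ satisfies
\begin{equation}\label{exit}
\eps^2\log E\theta\longrightarrow\frac2D\min\{U(z_-),U(z_+)\}.
\end{equation}

\subsection{An asymmetric well}\label{well}
Given $a\le b<2a$, choose $k>1$ so that $r=2ak/(k+1)>b$. Let $h=0$ and $m=-U'$, where $U(x)=x^2/2$ for $x\ge0$ and $U(x)=k^2x^2/2$ for $x<0$. The zero path is the only minimizer, so $\tilde x\equiv0$. The constant filter $\hat x\equiv r-a$ has its error in $L_a$ exactly when $-r/k<x<r$, and $U=r^2/2$ at both ends of this interval. By (\ref{exit}),
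\[
\eps^2\log E\tau(\tilde x,L_b)\to b^2,\qquad \eps^2\log E\tau(\hat x,L_a)\to r^2>b^2 .
\]
Since $y$ is independent of $x$, we have $M_\infty=E\tau$ for both filters. Taking $b=a$, we conclude that \emph{the assertion of \cite{FS} is false, for the conditional and the unconditional MTLL alike.} Restricting the minimization to paths that remain in lock would leave $\tilde x\equiv0$.

The same model works on a finite horizon. We have
\[
I_t(f,\eta)\ge\frac12\int_0^t\big(\dot f+U'(f)\big)^2ds\ge2\int_0^t\dot f\,U'(f)\,ds=2U(f(t)),
\]
so (\ref{ldp}) gives $\limsup\eps^2\log q_T(\hat x,L_a)\le-r^2$. On the other hand $m(x)\ge-x$, so $x$ dominates the solution of $dz=-z\,dt+\eps\,dw$, $z(0)=0$. The variable $z(T)$ is centered Gaussian with variance $\eps^2(1-e^{-2T})/2$. Hence, for large $T$,
\[
\liminf_{\eps\to0}\eps^2\log q_T(\tilde x,L_b)\ge-\frac{b^2}{1-e^{-2T}}>-r^2 .
\]
Thus \emph{the factor $2$ in Theorem~\ref{main}(ii) cannot be lowered.}

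\subsection{Fitting the noise over long times}\label{fit}
Given any $b>0$, let
\[
h(x)=\max\{x-2b,0\},\qquad m(x)=-\sin\frac{\pi\min\{x,2b\}}{2b}.
\]
By (\ref{exit}), the zero filter has an exponentially large MTLL for every $L_a$.

A minimizer that ends below $2b$ never visits $2b$. Indeed, staying at this equilibrium after the last visit would add nothing to $J$, whereas leaving it downward adds a positive amount. Such a minimizer therefore has $H=0$, and must be the zero path. So $\tilde x(t)\in\{0\}\cup[2b,\infty)$, and $\tilde x(t)\ge2b$ whenever some path has $J_t<0$.

Let $\theta$ be the exit time of $x$ from $L_b$. The first of these facts gives $\tau(\tilde x,L_b)\le\theta$. Up to time $\theta$ we have $y=\eps\nu$ and $|x|\le b$. The second fact therefore gives $\tau(\tilde x,L_b)\le N$ for any time $N$ at which some path has $J_N(\cdot,\eps\nu)<0$.

To build such a path, move linearly to $2b$ during $[0,1]$, at a cost $C$ independent of $\eps$ and $\nu$. On each later interval $[j,j+1]$, staying at $2b$ costs nothing. The excursion $2b+\eps\sin\pi(s-j)$ costs
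\[
\eps^2(K-\xi_j),\qquad K=\frac{\pi^2+1}4,\quad \xi_j=\int_j^{j+1}\sin\pi(s-j)\,d\nu(s).
\]
Make the excursion exactly when $\xi_j>K+1$. These events are independent and have a fixed probability $p>0$. After $\lfloor C/\eps^2\rfloor+1$ excursions the total cost is negative. Hence
\[
E\tau(\tilde x,L_b)\le1+(C/\eps^2+1)/p=O(\eps^{-2}).
\]
Since $b/a$ is arbitrary, \emph{no fixed enlargement of the lock interval makes the MNE filter optimal for the untruncated MTLL in all Lipschitz models.}

\subsection{Phase tracking}
Let $m=0$, $h(x)=e^{ix}\in\mathbb C=\R^2$, and $L=L_\pi$. The first order PLL is $d\hat x=(ie^{i\hat x})\cdot dy$, $\hat x(0)=0$, where the dot is the real scalar product. Its error satisfies $de=-\sin e\,dt+\eps\sqrt2\,dB$, so $\eps^2\log E\tau\to2$ by (\ref{exit}).

For small $\beta>0$, let $f(s)=\beta s$ on $[0,1]$, and then let $\dot f=\sin f$ until the time $T$ at which $f=\pi-2\beta$. With the real path $\eta(s)=\int_0^s\cos f$, the triple $(f,-f,\eta)$ has energy
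\begin{equation}\label{energy}
\frac12\int_0^T(\dot f^2+\sin^2f)\,ds\le\beta^2+\cos\beta+\cos2\beta<2 .
\end{equation}
Continuing $f$ linearly to $\pi$ in one more unit of time, still with $\dot\eta=\cos f$, gives a triple of gap $2\pi$ and energy below $2+4\beta^2$.

The model can be restarted at any time $t$. Given ${\cal G}_t$, the pair
\[
x'(s)=x(t+s)-x(t),\qquad y'(s)=e^{-ix(t)}\big(y(t+s)-y(t)\big)
\]
has the law of $(x,y)$, and $\hat x(t+s)-x(t)$ is a filter for it. Section~\ref{two}, applied to the continued triple, therefore gives the hypothesis of (\ref{block}) for every filter, with blocks of length $T+1$ and $p=\frac18e^{-(2+4\beta^2)/\eps^2}$. As $\beta$ is arbitrary, $\limsup\eps^2\log\sup_{\hat x}E\tau\le2$.

It remains to show that the cheaper triple (\ref{energy}) already defeats the MNE filter. For the measurements $y^*(s)=-s$ on $[0,3]$,
\[
J_3(\gamma,y^*)=\int_0^3\left(\tfrac12\dot\gamma^2+\tfrac12+\cos\gamma\right)ds .
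\]
A minimizer from any initial point satisfies $\ddot\gamma=-\sin\gamma$ and $\dot\gamma(3)=0$. If it ended in $2\pi\mathbb Z$, it would be constant and cost $9/2$. But then the path $\gamma(0)+\pi s/3$ would cost only $\pi^2/6+3/2$. So no minimizer ends in $2\pi\mathbb Z$. By periodicity and the convergence of minimizers, there is $\delta>0$ with the following property: if $\sup_{[0,3]}|y-y^*|\le\delta$, then every minimizer, from every initial point, ends farther than $\delta$ from $2\pi\mathbb Z$. The final piece of a minimizer is itself a minimizer given its initial point. The property therefore applies to $\tilde x(T)$, with the increments of $y$ over $[T-3,T]$, whatever the earlier measurements were.

As $\beta\to0$ we have $T\to\infty$, and $\pi-f\le2\beta e^3$ on $[T-3,T]$. Fix $\beta\le\delta/4$ so small that (\ref{energy}) holds, $T\ge4$, and $\int_{T-3}^T(1+\cos f)\,ds\le\delta/2$. For small $\eps$, the event
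\[
\eps\sup_{[0,T]}(|w|+|\nu|)\le\delta/4
\]
has probability at least $\frac12$. On this event the common measurements of $Z_f$ and $Z_{-f}$ force $|\tilde x(T)|>\delta$. The larger of the two absolute errors is then
\[
\pi-2\beta+|\tilde x(T)-\eps w(T)|>\pi .
\]
By (\ref{twopoint}) and (\ref{energy}), $\Pr\{|x(T)-\tilde x(T)|\ge\pi\}\ge\frac18e^{-S/\eps^2}$ for some $S<2$ and all small $\eps$. Shifting the phase and rotating the measurements accordingly leaves $J$ unchanged, so the same bound holds conditionally after each restart, uniformly in the past. Hence (\ref{block}) gives $E\tau(\tilde x,L_\pi)\le8Te^{S/\eps^2}$, and we have proved the following.

\begin{theorem}\label{phase}
For $m=0$ and $h(x)=(\cos x,\sin x)$, every MNE filter satisfies
\[
\limsup_{\eps\to0}\eps^2\log E\tau(\tilde x,L_\pi)<2=\lim_{\eps\to0}\eps^2\log\sup_{\hat x}E\tau(\hat x,L_\pi),
\]
and the first order PLL attains the exponent $2$.
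\end{theorem}

\section{Discussion}
For Lipschitz models with a known initial state, the assertion of \cite{FS} depends on the order of limits. If $\eps\to0$ with the horizon fixed, it is Theorem~\ref{main}(i). That statement is weak, since the noise-free trajectory also satisfies it. The finer comparison is Theorem~\ref{main}(ii). Both parts need only Girsanov's theorem, Schilder's theorem, and weak compactness. If the horizon is removed first, as in the definition of the MTLL in \cite{FS}, the assertion is false in general. Sections~\ref{well} and~\ref{fit} show that neither the doubling nor the horizon can be dropped.

The step of \cite{FS} that fails is the last one, where the a posteriori density is replaced by a Gaussian centered at its peak. Loss of lock is governed by the tails of that density at a fixed distance from the peak. The Gaussian approximation does not describe these tails, and they need not be symmetric. Kester and Kallenberg \cite{KK} found a similar distinction in parametric statistics: maximum likelihood has the best large deviations rate in exponential families with a convex parameter set, but not in general in curved ones.

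A potential gain of 12 dB over the first order PLL is suggested in \cite{FS}. In \cite{EBS} the same figure comes from comparing an exponent $8$, derived there for the noncausal MNE estimator, with the exponent $2$ of the PLL. Theorem~\ref{phase} shows that, for the first exit of the error from $(-\pi,\pi)$, no causal filter improves on the exponent of the PLL. We have not treated smoothers or pre-exponential factors.

\end{document}
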